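# The limits of norm-based subclasses of finitary programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** FP2 is a decidable class of normal programs with function symbols, recognized by comparing the term-size norms of groups of arguments. We determine how much can be extracted from such comparisons. Call a program $(k,l)$-bounded if the comparisons between at most $k$ arguments of a body literal and at most $l$ arguments of the head imply that every dependency path visits finitely many atoms. This property is PSPACE-complete for $l=1$ and $\Pi^0_2$-complete for $l\ge2$. Hardness starts at $(1,2)$, where termination can still be decided from the same comparisons in polynomial space. Moreover, negation-free $(1,2)$-bounded programs without local variables define all decidable sets. Hence no recursively enumerable class with uniformly decidable ground inference contains an equivalent of each of them. We also show that no algorithm computes the odd-cyclic atoms or decides the ground consequences of finitary programs from the program alone, even if there is at most one simple odd-cycle.

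**Keywords:** Answer set programming with function symbols, Finitary programs, Norms, Undecidability.

## 1 Introduction

Function symbols let answer set programs describe lists, trees and unbounded time, at the price of undecidable inference. Finitary programs (Bonatti 2004) recover decidability through two conditions: each ground atom depends on finitely many atoms, and finitely many atoms lie on odd-cycles. However, the class is undecidable, and its reasoning procedure needs to know the odd-cycles (Bonatti 2008). Baselice and Bonatti (2010) avoid both problems with their class FP2, which is recognized by comparing the size of some arguments of a body literal with the size of some arguments of the head. FP2 inspects only one fixed group of arguments per predicate, and its authors propose enlarging the class.

In this paper we ask what the *best possible* use of these comparisons achieves. We retain all comparisons between at most $k$ body arguments and at most $l$ head arguments. We then ask whether they imply the two properties of the dependency graph on which FP2 rests. These questions are complete for the following classes.

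| Comparisons | No odd-cycles | Finitely many atoms on each path |
|---|---|---|
| $l=1$ | PSPACE | PSPACE |
| $k=1,\ l\ge2$ | PSPACE | $\Pi^0_2$ |
| $k,l\ge2$ | $\Pi^0_1$ | $\Pi^0_2$ |

The main result is the $\Pi^0_2$ entry in the middle row. Its proof uses only size constraints of the forms $x'\le y$, $x'<y$ and $x'\le y+z$. These provide neither a fixed increment nor a way to conserve a sum, and they are no more useful for proving termination than ordinary size-change graphs. Nevertheless, they certify finite recursion for programs that define every decidable set. So no extension of FP2 with decidable membership and inference can exhaust them, even up to rewriting programs into equivalent ones.

Section 2 fixes notation, and Section 3 formalizes what follows from a set of comparisons. Section 4 gives the upper bounds and the decidable cases. Section 5 contains the main construction. Section 6 treats odd-cycles, and shows that the general algorithm for finding them, whose absence Baselice and Bonatti point out, cannot exist. Related work and conclusions follow.

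## 2 Preliminaries and notation

We consider finite normal programs under the stable model semantics. Signatures are finite and contain a constant and a function symbol of positive arity. An atom is a *credulous* (*skeptical*) consequence if it belongs to some (every) stable model.

The *atom dependency graph* $\mathsf{DG}_a(P)$ has an edge from the head of each ground rule to each atom of its body. The edge is negative if that atom is negated. The predicate dependency graph $\mathsf{DG}_p(P)$ is defined likewise. Paths may repeat vertices. A *cycle* is a nonempty closed path, and an *odd-cycle* has an odd number of negative edges.

A program is *finitely recursive* if each ground atom reaches finitely many atoms. It is *finitary* if, in addition, finitely many atoms lie on odd-cycles. A variable is *local* if it occurs in the body of a rule but not in its head. Without local variables $\mathsf{DG}_a(P)$ is finitely branching. By König's lemma, finite recursion then means that every path visits finitely many atoms.

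The *norm* $|\vec t\,|$ of a term sequence is its number of occurrences of variables, constants and function symbols. Let $\sigma$ range over the groundings of the variables of $\vec t$ and $\vec u$. We write

- $\vec t\prec\vec u$ if $|\vec t\sigma|<|\vec u\sigma|$ for all $\sigma$;
- $\vec t\preccurlyeq\vec u$ if $|\vec t\sigma|\le|\vec u\sigma|$ for all $\sigma$;
- $\vec t\precsim\vec u$ if $|\vec t\sigma|\le|\vec u\sigma|$ for all but finitely many $\sigma$.

These relations are decidable in polynomial time (Baselice and Bonatti 2010, Theorem 3.1). Namely, $\vec t\preccurlyeq\vec u$ iff $|\vec t\,|\le|\vec u|$ and no variable occurs more often in $\vec t$ than in $\vec u$. The same test with $|\vec t\,|<|\vec u|$ characterizes $\prec$. Finally, $\vec t\precsim\vec u$ iff $\vec t\preccurlyeq\vec u$ or every variable of the two sequences occurs less often in $\vec t$ than in $\vec u$.

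A *call* is a pair $(H,L)$ consisting of the head and a body literal of a rule. A *selection* $a$ is a set of argument positions, and $H[a]$ is the sequence of selected arguments. A *recursion pattern* $\pi$ assigns a selection to each predicate, so that each strongly connected component of $\mathsf{DG}_p(P)$ satisfies one of two conditions:

1. all calls inside it satisfy $L[\pi]\prec H[\pi]$;
2. $\pi$ selects all arguments of its predicates, all calls inside it satisfy $L[\pi]\precsim H[\pi]$, and it contains no odd-cycle.

An FP2 program has a recursion pattern and satisfies a binding condition, which is automatic in the absence of local variables.

We call a program *simple* if it has no negation, no local variables, and at most one body atom per rule, and if its terms are built from a constant $\mathtt 1$, a unary $s$ and a binary $f$. The *numeral* $\overline n=s^{n-1}(\mathtt 1)$ has norm $n$. A program *defines* $S\subseteq\mathbb N$ if $in(\overline{n+1})$ is a consequence exactly when $n\in S$. For simple programs both kinds of consequence mean membership in the least model.

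A *machine* is a deterministic machine with counters $c_1,c_2,c_3$, started with its input in $c_1$ and zero elsewhere. Each non-halting state either increments a counter, or tests it and takes a *zero transition* or a *decrement transition*. Halting states accept or reject. Machines decide all decidable sets. Halting on input $0$ is $\Sigma^0_1$-complete, and halting on all inputs is $\Pi^0_2$-complete (Minsky 1967; Rogers 1967).

## 3 Comparisons and size graphs

Throughout, $k,l\in\{1,2,\dots,\infty\}$. For a vector $\vec x$ of positive integers, $\vec x[a]$ denotes the sum of the entries selected by $a$.

**Definition 3.1.** A *$(k,l)$-comparison* of a call $(H,L)$ is a true statement
$$L[b]\prec H[a],\qquad L[b]\preccurlyeq H[a]\qquad\text{or}\qquad L[b]\precsim H[a],$$
where $1\le|b|\le k$ and $|a|\le l$. A pair $(\vec x,\vec y)$ *satisfies* it with tolerance $c\in\mathbb N$ if, respectively,
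$$\vec y[b]<\vec x[a],\qquad \vec y[b]\le\vec x[a]\qquad\text{or}\qquad\vec y[b]\le\max(\vec x[a],c).$$

**Definition 3.2.** The vertices of the *size graph* $\mathsf{SG}^{k,l}_c(P)$ are the expressions $p\langle\vec x\rangle$, with one positive integer for each argument of $p$. A call from $p$ to $q$ generates an edge $p\langle\vec x\rangle\to q\langle\vec y\rangle$, with the sign of its literal, whenever $(\vec x,\vec y)$ satisfies all its $(k,l)$-comparisons with tolerance $c$. The program $P$ is

- *$(k,l)$-bounded* if, for all $c$, every path of this graph visits finitely many vertices;
- *$(k,l)$-even* if, for all $c$, the graph has no odd-cycle;
- *$(k,l)$-terminating* if, for all $c$, the graph has no infinite path.

Increasing $k$ or $l$ can only remove edges, so it preserves all three properties.

**Proposition 3.3.**

1. If $P$ is $(k,l)$-bounded, every path of $\mathsf{DG}_a(P)$ visits finitely many atoms. If $P$ is $(k,l)$-even, $\mathsf{DG}_a(P)$ has no odd-cycle.
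2. A program with a recursion pattern is $(\infty,\infty)$-bounded and $(\infty,\infty)$-even.

*Proof.* (1) Choose $c$ above $|L[b]\sigma|$ for the finitely many exceptional substitutions $\sigma$ of all $\precsim$-comparisons. Replacing arguments by their norms then maps $\mathsf{DG}_a(P)$ into $\mathsf{SG}^{k,l}_c(P)$, preserving signed edges. This map is finite-to-one.

(2) A cycle, or a suitable suffix of an infinite path, lies within one component of $\mathsf{DG}_p(P)$. In a component of the first kind the selected sum decreases along every edge, so neither can exist. In a component of the second kind the total size never exceeds the maximum of $c$ and its initial value, and no cycle is odd. ∎

**Example 3.4.** Consider
$$p(s(X),Y)\leftarrow q(s(X),Y,f(X,Y)).\qquad q(X,Y,Z)\leftarrow p(X,Y).$$
There is no recursion pattern, since the ground program is cyclic and the first rule duplicates variables. Still, the program is $(1,2)$-bounded. The first two arguments never grow, and $f(X,Y)\preccurlyeq(s(X),Y)$ bounds the third.

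## 4 Upper bounds and decidable cases

A call is *open* if some argument position of its literal is selected in none of its $(k,l)$-comparisons, and *closed* otherwise. The edges it generates are called open or closed accordingly. Each vertex has finitely many successors along closed edges, and they are computable.

**Lemma 4.1.** A size graph has an infinite path iff it has a cycle. It has a path visiting infinitely many vertices iff

- (a) some cycle contains an open edge, or
- (b) some vertex reaches infinitely many vertices along closed edges.

*Proof.* An edge remains an edge of the same call if its source vector is increased or its target vector is decreased. By Dickson's lemma, any infinite set of positions on a path includes some $p\langle\vec x\rangle$ and a later $p\langle\vec x'\rangle$ with $\vec x\le\vec x'$ componentwise. Lowering $\vec x'$ to $\vec x$ closes a cycle. This proves the first claim.

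Now take a path visiting infinitely many vertices. If it uses open edges infinitely often, the same argument applied to their sources gives (a). Otherwise a suffix gives (b).

Conversely, given (a), traverse the cycle forever, adding $n$ to an unconstrained target coordinate of the open edge on the $n$-th traversal. Given (b), apply König's lemma. ∎

Let $e_0,\dots,e_{r-1}$ be a cyclic sequence of calls, so the body predicate of $e_i$ is the head predicate of $e_{i+1}$, with indices modulo $r$. Its *thread graph* has a node $(i,j)$ for each head position $j$ of $e_i$. There is an arc from $(i,j)$ to $(i+1,j')$ if $e_i=(H,L)$ satisfies $L[\{j'\}]\preccurlyeq H[\{j\}]$. The arc is *strict* if $\prec$ holds.

**Lemma 4.2.** Let $k=1$ or $l=1$. A cyclic sequence of calls generates a cycle of some $\mathsf{SG}^{k,l}_c(P)$ iff no cycle of its thread graph contains a strict arc.

*Proof.* Necessity is immediate. For sufficiency, give each node the value one plus the largest number of strict arcs on a path leaving it. These values satisfy all $\prec$- and $\preccurlyeq$-comparisons between single arguments. No comparison of these two kinds has an empty head selection.

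If $k=1$, add the largest value $K$ to all values. They now lie in $[K+1,2K]$, so each is smaller than any sum of two or more.

If $l=1$, replace each value $x$ by $D^x$, where $D\ge2$ exceeds all arities. If $L[b]\preccurlyeq H[\{j\}]$ and $|b|\ge2$, then each selected argument is $\prec H[\{j\}]$. Writing $x$ for the old value at position $j$, the new selected sum is at most $|b|D^{x-1}<D^x$.

In both cases a large enough $c$ satisfies all $\precsim$-comparisons. ∎

**Theorem 4.3.** For all $k,l$, being $(k,l)$-bounded is in $\Pi^0_2$, and being $(k,l)$-even is in $\Pi^0_1$. Being $(k,1)$-bounded is PSPACE-complete. If $k=1$ or $l=1$, then being $(k,l)$-even and being $(k,l)$-terminating are PSPACE-complete.

*Proof.* The existence, for some $c$, of an odd-cycle or of a cycle as in Lemma 4.1(a) is $\Sigma^0_1$. Condition (b) says that for some $c$ and some vertex, every stage of breadth-first search along closed edges finds a new vertex. This is $\Sigma^0_2$.

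If $l=1$, closed edges never increase the maximum of $c$ and the coordinates, so (b) fails. Thus, in each case claimed to be in PSPACE, a counterexample is a cyclic sequence as in Lemma 4.2, possibly required to be odd or to contain an open call.

Guess the sequence one call at a time. Store its end predicates, its parity, and whether an open call has occurred. For each pair of initial and current positions, also store whether a path joins them and whether such a path can contain a strict arc. This information suffices for the final test and takes polynomial space. Savitch's theorem gives the upper bounds.

For hardness we use size-change termination. An instance is a finite set of *size-change graphs* $G:p\to q$, each a set of strict or non-strict arcs from the positions of $p$ to those of $q$. It is PSPACE-hard to decide whether every idempotent composite has a strict arc from a position to itself (Lee, Jones and Ben-Amram 2001). Taking idempotent powers shows that this holds iff the thread graph of every cyclic sequence has a cycle with a strict arc.

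For each $G$, introduce a predicate $r_G$ with one position per arc, and give all predicates one additional position. Take the rules
$$
\begin{aligned}
p(s(X_1),\dots,s(X_n),W)&\leftarrow r_G(\vec t,s(W)),\\
r_G(\vec u,W)&\leftarrow q(Y_1,\dots,Y_m,W),\\
r_G(\vec u,W)&\leftarrow \mathtt{not}\ q(Y_1,\dots,Y_m,W).
\end{aligned}
$$
For an arc from $i$ to $j$, the entry of $\vec u$ is $Y_j$. The entry of $\vec t$ is $X_i$ if the arc is strict, and $s(X_i)$ otherwise.

By Lemma 4.2, some size graph has a cycle iff the instance is negative. A cycle can always be made odd by exchanging the last two rules at one step. If $l=1$ it contains an open edge, because of $s(W)$. Lemma 4.1 now gives all the hardness claims. ∎

## 5 Comparing one argument with two

By Lemma 4.2, comparing one body argument with a sum of head arguments never excludes a cyclic sequence of calls. We now show that such comparisons nevertheless make boundedness $\Pi^0_2$-hard.

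### 5.1 Register programs

A *register program* is a finite flow graph whose registers hold positive integers. Each edge carries one of the instructions
$$x:=y,\qquad x:=y+w,\qquad x:=\min(y,w),\qquad \mathsf{dec}\ x.$$
The last requires $x\ge2$ and subtracts one. We use sequencing and nondeterministic iteration $(\cdots)^*$ to describe flow graphs.

A *configuration* consists of a node and the register values. An *exact* execution performs the instructions as written. A *lossy* execution may also lower any registers after each instruction, keeping them positive. Executions may start in any configuration.

**Lemma 5.1.** From a register program $F$ one can compute a simple program $P(F)$ without facts, having a predicate for each node of $F$, such that:

1. an exact execution from $(p,\vec x)$ to $(q,\vec y)$ yields a path of $\mathsf{DG}_a(P(F))$ between the corresponding atoms over numerals;
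2. if every lossy execution of $F$ visits finitely many configurations, then $P(F)$ is $(1,2)$-bounded.

*Proof.* Let $\vec X$ contain a variable $X_x$ for each register $x$. Let $\vec X[x/t]$ be this tuple with $t$ in position $x$. Translate an edge $e$ from $p$ to $q$ as follows, where $a_e,a'_e$ are new predicates.

For $x:=y$, take $p(\vec X)\leftarrow q(\vec X[x/X_y])$.

For $\mathsf{dec}\ x$, take $p(\vec X[x/s(X_x)])\leftarrow q(\vec X)$.

For $x:=\min(y,w)$, take
$$
\begin{aligned}
p(\vec X)&\leftarrow a_e(\vec X,X_y,X_w),\\
a_e(\vec X,s(U),V)&\leftarrow a_e(\vec X,U,V),\\
a_e(\vec X,U,s(V))&\leftarrow a_e(\vec X,U,V),\\
a_e(\vec X,U,U)&\leftarrow q(\vec X[x/U]).
\end{aligned}
$$

For $x:=y+w$, take
$$
\begin{aligned}
p(\vec X)&\leftarrow a_e(\vec X,X_y,X_w),\\
a_e(\vec X,\mathtt 1,V)&\leftarrow q(\vec X[x/s(V)]),\\
a_e(\vec X,s(U),V)&\leftarrow a'_e(\vec X,f(U,V)),\\
a'_e(\vec X,f(s(U),V))&\leftarrow a'_e(\vec X,f(U,s(V))),\\
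a'_e(\vec X,f(\mathtt 1,V))&\leftarrow q(\vec X[x/s(s(V))]).
\end{aligned}
$$

On numerals, the rules for $\min$ can lower the larger operand until the two agree. The rules for $+$ move the successors of one operand to the other and return the sum. This proves (1).

For (2), note that $s(V)\preccurlyeq(\mathtt 1,V)$ and $f(U,V)\preccurlyeq(s(U),V)$. Every other body argument is $\preccurlyeq$ the head argument it comes from. The comparison is strict for $\mathsf{dec}$, and the result of $\min$ is $\preccurlyeq$ both operands. Hence a passage from $p$ to $q$ through these rules in $\mathsf{SG}^{1,2}_c$ is a lossy execution of $e$. During the passage, no size exceeds twice the largest size at $p$.

An infinite path either eventually stays at one auxiliary predicate, where no size increases, or has a suffix consisting of such passages. In both cases it visits finitely many vertices. ∎

### 5.2 Multiplying and splitting

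The instructions give no direct way of dividing a value into two summands. We divide it into two *factors* instead, up to a bounded multiplicative error.

Fix a register $z$ that no instruction modifies. Its intended value is $1$, but an execution may start with any value in it. The following two macros use scratch registers $g_1,\dots,g_4$, which occur nowhere else.

The macro $x:=y\cdot w$ is
$$g_1:=w;\ \ g_2:=y;\ \ (\mathsf{dec}\ g_1;\ g_2:=g_2+y)^*;\ \ x:=g_2.$$
Its loop runs at most $w-1$ times. So a lossy execution returns at most $yw$, and an exact one can return $yw$.

The macro $(y,w):=\mathsf{split}(x)$ is
$$
\begin{aligned}
&g_1:=x;\ \ g_3:=x;\ \ g_4:=z;\\
&\big(\ \mathsf{dec}\ g_1;\ g_2:=z;\ (\mathsf{dec}\ g_1;\ g_2:=g_2+z)^*;\ g_3:=\min(g_3,g_2);\ g_4:=g_4+z\ \big)^*;\\
&y:=g_3;\ \ w:=g_4.
\end{aligned}
$$
It consumes a copy of $x$ in blocks, recording the shortest block and the number of blocks.

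**Lemma 5.2.** If $z\le C$ on entry, every lossy execution of $\mathsf{split}(x)$ returns values with $yw\le2C^2x$. If $z=1$, every factorization $x=yw$ is returned by some exact execution.

*Proof.* Suppose there are $r$ outer iterations, performing $n_1,\dots,n_r$ decrements. Then $\sum n_i<x$, $w\le C(r+1)$, $y\le x$, and $y\le Cn_i$ for every $i$. If $r=0$, then $yw\le Cx$. Otherwise $y\le Cx/r$, and so $yw\le2C^2x$.

For the second claim, perform $w-1$ outer iterations with $y$ decrements each. This is possible because $(w-1)y<x$. ∎

### 5.3 Simulating a machine

Fix a machine $M$. We build a register program $F_M$ that works in rounds and tries to double a budget $B$ in each. Counter values are kept in the exponents of a guessed base $u$. Each simulated move is charged a factor $\kappa$, which absorbs the error of Lemma 5.2 once $\kappa$ is large. A large budget can grow only if both $\kappa$ and the number of moves are large.

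Let $I=\{\pm1,\pm2,\pm3\}$. A *move* has an update $\delta\in\{-1,0,1\}^I$ with $\delta_{-j}=-\delta_j$, and a set $J\subseteq I$ of tested indices. The moves are listed below. Entries of $\delta$ for the other counters are zero.

| Move | Update | $J$ |
|---|---|---|
| load one unit of input | $\delta_1=1$ | $\emptyset$ |
| increment $c_j$ | $\delta_j=1$ | $\emptyset$ |
| decrement transition on $c_j$ | $\delta_j=-1$ | $\{j\}$ |
| zero transition on $c_j$ | $\delta=0$ | $\{-j\}$ |

Consider a sequence of $n$ loads followed by a path from the initial state in the state graph of $M$. Let $e_i$ be one plus the sum of the $\delta_i$ so far. Thus $e_j=1+c_j$ and $e_{-j}=1-c_j$, where the $c_j$ are computed over the integers.

The sequence is *faithful* if, after each move, $e_i\ge1$ for all $i$ tested by that move. This requires $c_j\ge0$ after a decrement and $c_j\le0$ at a zero transition. By induction, the sequence is faithful iff the path is an initial part of the computation of $M$ on $n$.

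The *code of a move* consists of three steps:

- $\mathsf{dec}\ K$; $T:=T+z$.
- For each $i\in I$ in turn: $(h_i,d):=\mathsf{split}(h_i)$; $m:=\min(m,d)$; then $1+\delta_i$ copies of $h_i:=h_i\cdot u$.
- For each $i\in J$: $R:=\min(R,h_i)$.

The program $F_M$ repeats the following *round*, which begins and ends at a node $start$.

0. $x:=z$ for every register $x$ other than $B,N,z$.
1. $(u,v):=\mathsf{split}(B)$; $R:=B$; $m:=B$; $K:=B$; $N':=N$; and $h_i:=B\cdot u$ for each $i\in I$.
2. Execute $(\mathsf{dec}\ N';\ \text{code of a load})^*$. Then follow the state graph of $M$ from its initial state, executing the code of each transition taken. From every state there is an exit to line 3.
3. $(u',\kappa):=\mathsf{split}(m)$; $E:=u'\cdot v$; $R:=\min(R,E)$.
4. $T:=\min(T,\kappa)$; $E:=z+z$; $(\mathsf{dec}\ T;\ E:=E\cdot E)^*$; $R:=\min(R,E)$.
5. $B:=R+R$.

No instruction modifies $N$ or $z$, and a round at most doubles $B$. The number of registers does not depend on $M$.

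**Lemma 5.3 (Soundness).** Suppose $M$ halts on all inputs. For every $C$ there is $b_C$ such that a lossy round starting with $N,z\le C$ and $B\ge b_C$ cannot increase $B$.

*Proof.* Consider a round that starts with $N,z\le C$ and $B=b$, and ends with $B>b$. After its initialization in line 1, $R$ never increases. Therefore
$$\text{each instruction } R:=\min(R,x)\text{ is executed with }x>b/2. \tag{1}$$

Put $\Gamma=2C^2$. Let $u,v$ denote the values returned by the split in line 1. Let $\mu$ be the value of $m$ on entering line 3, and let $u',\kappa$ be the values returned by the split there. Lemma 5.2 and (1) give
$$uv\le\Gamma b,\qquad u'\kappa\le\Gamma\mu,\qquad u'v>b/2.$$
Hence $u<2\Gamma u'\le2\Gamma^2\mu/\kappa$, that is,
$$\frac{\Gamma u}{\mu}<\frac{2\Gamma^3}{\kappa}. \tag{2}$$

Every value $d$ returned by a split in line 2 is at least $\mu$. By Lemma 5.2, a move therefore multiplies $h_i$ by at most $\Gamma u^{1+\delta_i}/\mu$. Initially $h_i\le bu$. So after $\tau$ moves,
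$$h_i\le b\,u^{e_i}\left(\frac{\Gamma u}{\mu}\right)^{\tau}. \tag{3}$$

Suppose $\kappa\ge4\Gamma^3$. By (2) and (3), if $e_i\le0$ after some move, then $h_i\le b/2$. By (1), that move does not test $i$. Thus the sequence of moves is faithful.

The sequence has fewer than $C$ loads. Its length is therefore at most
$$t_C=\max_{n<C}\,\big(n+\text{the running time of }M\text{ on }n\big),$$
and $T\le C(t_C+1)$ at the end of line 2.

It follows that, whether or not $\kappa\ge4\Gamma^3$, the first instruction of line 4 leaves
$$T\le\sigma:=\max\big(4\Gamma^3,\ C(t_C+1)\big).$$
That line ends with $E\le(2C)^{2^\sigma}$. By (1), $b<2(2C)^{2^\sigma}$. Take this last number as $b_C$. ∎

**Lemma 5.4 (Completeness).** Let $\beta\ge2048$ and $t=\lceil\log_2\beta\rceil$. Suppose the computation of $M$ on $n$ has at least $t-n$ transitions. Then some exact round leads from $B=2^\beta$, $N=n+1$, $z=1$ to $B=2^{\beta+1}$.

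*Proof.* We have $t^3\le\beta$. This is direct for $\beta=2048$. Otherwise $t\ge12$, and $t^3\le2^{t-1}<\beta$. Put
$$b=2^\beta,\qquad\kappa=2^t,\qquad u=\kappa^t,$$
so that $u^t\le b$.

In line 1, return $(u,b/u)$. In line 2, perform $\min(n,t)$ loads, followed by the first $t-\min(n,t)$ transitions of $M$ on $n$. These $t$ moves are faithful, and $K$ and $N'$ permit them. Let every split in line 2 return $d=u\kappa$. After $\tau$ moves we then have
$$h_i=b\,u^{e_i}\kappa^{-\tau}.$$

These splits are possible. Indeed $e_i\ge1-\tau$, so for $\tau<t$ the quotient $h_i/(u\kappa)$ is a power of two that is at least
$$b\,u^{-\tau}\kappa^{-\tau-1}\ge b\,u^{-t}\ge1.$$
Whenever $i$ is tested, $e_i\ge1$ and hence $h_i\ge bu\kappa^{-t}=b$. So line 2 ends with $R=b$, $m=u\kappa$ and $T=t+1$.

In line 3, return $(u,\kappa)$, which gives $E=b$. In line 4, $T$ remains $t+1$, and $t$ squarings give $E=2^{2^t}\ge b$. Thus $R$ remains $b$, and line 5 doubles $B$. ∎

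**Lemma 5.5.** If $M$ halts on all inputs, every lossy execution of $F_M$ visits finitely many configurations.

*Proof.* No execution stays within one round forever. The loops of the macros consume $g_1$, the moves consume $K$, and the loop of line 4 consumes $T$. So an infinite execution visits $start$ infinitely often.

At its first visit, let $B=b$ and let $C$ bound $N$ and $z$. These two registers never increase. By Lemma 5.3, $B\le\max(b,2b_C)$ at all later visits. Hence only finitely many configurations occur at the end of line 0.

From each of them, the lossy executions up to the next end of line 0 form a finitely branching tree without infinite branches. These finitely many trees are finite, and they contain all configurations of a suffix of the execution. ∎

### 5.4 Lower bounds and expressiveness

**Theorem 5.6.** From a machine $M$ one can compute a simple program $P_M$, with arities bounded independently of $M$, such that:

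1. $P_M$ defines the set accepted by $M$;
2. if $M$ halts on all inputs, $P_M$ is $(1,2)$-bounded;
3. otherwise, $P_M$ is not finitely recursive.

*Proof.* Extend $P(F_M)$ with
$$in(X)\leftarrow start(\vec t\,),\qquad start(\vec X)\leftarrow run_{q_0}(X_B,X_N,\mathtt 1,\mathtt 1).$$
Here $q_0$ is the initial state of $M$. The tuple $\vec t$ has the fixed numeral $\overline{2^{2048}}$ in position $B$, the variable $X$ in position $N$, and $\mathtt 1$ elsewhere.

The predicates $run_q$ simulate $M$ with a time limit, storing a counter value $c$ as $\overline{c+1}$. For each transition from $q$ to $q'$ on $c_j$, add
$$run_q(s(Z),t_1,t_2,t_3)\leftarrow run_{q'}(Z,t'_1,t'_2,t'_3).$$
For $i\ne j$, both $t_i$ and $t'_i$ are $Y_i$. The pair $(t_j,t'_j)$ is $(Y_j,s(Y_j))$ for an increment, $(s(Y_j),Y_j)$ for a decrement, and $(\mathtt 1,\mathtt 1)$ for a zero transition. For accepting $q$, add the fact $run_q(Z,Y_1,Y_2,Y_3)$.

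(1) The rules of $P(F_M)$ pass on the argument for $N$ unchanged. A derivation of $in(\overline{n+1})$ must therefore end by following an accepting computation on $n$.

Conversely, suppose $M$ accepts $n$ in $\theta$ steps. Lemma 5.4 lets us double $B=2^\beta$ as long as $\lceil\log_2\beta\rceil\le n+\theta$. So by Lemma 5.1, $in(\overline{n+1})$ reaches a $start$-atom with $B>\theta$. From there the $run$-rules reach an instance of a fact.

(2) An infinite path of a size graph cannot enter the $run$-predicates. It could not leave them, and their first argument strictly decreases. The predicate $in$ occurs in no body. The claim now follows from Lemmas 5.1 and 5.5.

(3) If $M$ diverges on $n$, Lemma 5.4 applies to all $\beta\ge2048$. So $in(\overline{n+1})$ reaches infinitely many atoms. ∎

The last clause concerns the actual dependency graph. The lower bound therefore applies to every recognition method, whether or not it uses norms.

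**Corollary 5.7.** Let $\mathcal C$ be a class of programs that contains all simple $(1,2)$-bounded programs, and whose simple members are finitely recursive. Then $\mathcal C$ is $\Pi^0_2$-hard. In particular, being $(k,l)$-bounded is $\Pi^0_2$-complete whenever $l\ge2$.

*Proof.* By Theorem 5.6, $P_M\in\mathcal C$ iff $M$ halts on all inputs. The second claim follows from Proposition 3.3 and Theorem 4.3. ∎

An undecidable class might still have a decidable subclass with the same expressiveness. That does not happen here.

**Corollary 5.8.** The simple $(1,2)$-bounded programs define exactly the decidable sets. Let $\mathcal C$ be a recursively enumerable class for which a single algorithm decides ground credulous (or skeptical) inference. Then some simple $(1,2)$-bounded program defines a set that no member of $\mathcal C$ defines under that form of inference.

*Proof.* Theorem 5.6 provides a program for each decidable set. Conversely, a query to a simple $(1,2)$-bounded program is decided by searching its finitely many reachable atoms for an instance of a fact.

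Enumerate $\mathcal C$, which we may assume nonempty, as $Q_0,Q_1,\dots$ The set of all $n$ such that $in(\overline{n+1})$ is not a consequence of $Q_n$ is decidable, and no $Q_n$ defines it. ∎

## 6 Recognizing odd-cycles

In components of the second kind, FP2 forbids odd-cycles among predicates, although only odd-cycles among ground atoms are harmful. One might hope to replace this condition by a search for the latter. One construction rules this out and also completes the table of Section 1.

**Theorem 6.1.** From a machine $M$ one can compute a consistent finitary program $O_M$ without local variables, in which the full argument sequence of every body literal is $\preccurlyeq$ that of its head. It has propositional atoms $on$ and $\mathit{off}$ such that:

1. if $M$ halts on $0$, then $\mathsf{DG}_a(O_M)$ has exactly one simple odd-cycle, and every stable model contains $\mathit{off}$ but not $on$;
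2. otherwise, $O_M$ is $(2,2)$-even, and some stable model contains $on$ but not $\mathit{off}$.

*Proof.* We use the symbols $\mathtt 1$ and $s$, a predicate of arity six for each state of $M$, and further predicates $r_1,\dots,r_5$ of arity six. Arguments 1–3 are the counters. Argument 4 collects discarded units, argument 5 is a supply of units, and argument 6 is a constant.

A *rule from $p$ to $q$* has a $p$-atom as its head and a $q$-atom as its body. Each argument is treated in one of four ways, using different variables in different positions.

| | kept | raised | lowered | tested |
|---|---|---|---|---|
| head | $X$ | $X$ | $s(X)$ | $\mathtt 1$ |
| body | $X$ | $s(X)$ | $X$ | $\mathtt 1$ |

Argument 6 is always tested, and unmentioned arguments are kept. The program has the following rules.

- Each transition of $M$ gives a rule between its states. An increment of $c_j$ raises $j$ and lowers 5. A decrement lowers $j$ and raises 4. A zero transition tests $j$.
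- From each halting state to $r_1$, a rule tests 5.
- For $1\le j\le4$, a rule from $r_j$ to itself lowers $j$ and raises 5, and a rule from $r_j$ to $r_{j+1}$ tests $j$.

Writing $\vec t(X)=(\mathtt 1,\mathtt 1,\mathtt 1,\mathtt 1,X,\mathtt 1)$, we also add
$$r_5(\vec t(X))\leftarrow\mathtt{not}\ q_0(\vec t(X)),\ on.\qquad on\leftarrow\mathtt{not}\ \mathit{off}.\qquad \mathit{off}\leftarrow\mathtt{not}\ on.$$

No call increases the total norm, so $O_M$ is finitely recursive. The set $\{\mathit{off}\}$ is a stable model. Every stable model contains exactly one of $on$ and $\mathit{off}$.

Each ground atom of arity six heads at most one ground rule. An odd-cycle must pass through some $q_0(\vec t(\overline d))$. The path from that atom follows the computation of $M$ on $0$, and reaches $r_1$ iff $M$ halts after exactly $d-1$ increments. In that case it returns to the same atom through one negative edge, since the total norm is preserved. So there is one simple odd-cycle if $M$ halts, and none otherwise. In both cases $O_M$ is finitary.

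Suppose $M$ halts. In a stable model containing $on$, each atom of the cycle would have the same truth value as its successor, except for one reversal at the negative edge. This is impossible, which proves (1).

Suppose $M$ does not halt. Let $S$ consist of $on$ and all atoms with a positive path, possibly empty, to some $r_5(\vec t(\overline d))$. No $q_0(\vec t(\overline d))$ belongs to $S$. Hence $S$ is the least model of its reduct, so it is stable.

It remains to show that an odd-cycle of $\mathsf{SG}^{2,2}_c(O_M)$ forces $M$ to halt. Such a cycle uses only predicates of arity six, and contains an edge from $r_5$ to $q_0$. The sixth coordinate never increases, so it has a constant value $w$ on the cycle.

Since $s(X)\preccurlyeq(X,\mathtt 1)$ and $(X,\mathtt 1)\preccurlyeq s(X)$, each edge $(\vec x,\vec y)$ of the cycle satisfies
$$y_j\le x_j+w\ \text{ if $j$ is raised},\qquad y_j\le x_j-w\ \text{ if $j$ is lowered},\qquad y_j\le x_j\ \text{ otherwise}.$$
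Each rule raises as many arguments as it lowers. Summing around the cycle shows that all these inequalities are equalities. For a tested position $j$, comparison with the sixth position gives $y_j\le w\le x_j$, so $x_j=y_j=w$.

After the edge from $r_5$, the first three coordinates thus equal $w$. They then evolve as $w(c_j+1)$. Positivity permits a decrement only if $c_j>0$, and a zero transition requires $c_j=0$. So the cycle follows the computation of $M$ on $0$, and it must reach a halting state in order to return to $r_5$. ∎

**Corollary 6.2.** Being $(k,l)$-even is $\Pi^0_1$-complete whenever $k,l\ge2$.

*Proof.* By Theorem 6.1 and Proposition 3.3, $O_M$ is $(k,l)$-even iff $M$ does not halt on $0$. Theorem 4.3 gives the upper bound. ∎

**Corollary 6.3.** No algorithm, given only a finitary program, outputs the finite set of its odd-cyclic atoms. No algorithm, given only such a program and a ground atom, decides credulous or skeptical inference. Both claims hold for consistent programs that have at most one simple ground odd-cycle and satisfy every FP2 condition except the ban on predicate odd-cycles.

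*Proof.* Apply the algorithm to $O_M$, with query $on$ or $\mathit{off}$ where one is needed. By Theorem 6.1, its answer decides whether $M$ halts on $0$. ∎

Ground inference remains decidable for each *fixed* finitary program, whose odd-cyclic atoms can be built into the algorithm.

## 7 Related work

*Finitary programs.* Bonatti (2004) proved that the class is undecidable. Baselice, Bonatti and Criscuolo (2009) study finitely recursive programs with unrestricted odd-cycles, for which inconsistency and skeptical inference are semidecidable but not decidable. Corollary 6.3 obtains undecidability with at most one simple odd-cycle. Alviano, Faber and Leone (2010) show that finitely recursive queries express all computable functions. For decidable sets, Corollary 5.8 shows that the programs can be chosen so that finite recursion, from every ground atom, follows from $(1,2)$-comparisons alone.

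*Size-change analysis.* The PSPACE results of Section 4 adapt the method of Lee, Jones and Ben-Amram (2001). The property of visiting finitely many calls is known as quasi-termination, and Glenstrup and Jones (2005) and Vidal (2007) give sufficient conditions for it based on size changes. Ben-Amram and Vainer (2012) prove PSPACE-completeness of a different property, bounded termination, for order constraints between single integer variables.

The closest lower bounds are the undecidability of size-change termination with difference constraints (Ben-Amram 2008), and of boundedness and structural termination for reset nets and lossy counter machines (Dufourd, Finkel and Schnoebelen 1998; Mayr 2003). Schnoebelen (2010) surveys the lossy counter problems and their arithmetical complexity. Our setting differs in three respects:

- Those models have increments and decrements of known, matching sizes. With $k=1$, adding a constant to all sizes or scaling them up preserves every $\prec$- and $\preccurlyeq$-comparison, so there is no such unit.
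- In those models, termination from all configurations is already undecidable. For $k=1$ it is in PSPACE, while boundedness is $\Pi^0_2$-complete for $l\ge2$.
- Lossy counter machines err only downwards. Our splitting macro also errs upwards, by an unknown factor at each use. The charge $\kappa$ compensates for this.

Several ingredients are borrowed. Rounds that enlarge a budget only after a successful check come from the work on lossy machines, as does the conservation argument in Theorem 6.1. Multiplication that may undershoot is familiar from Petri nets (Hack 1976). Keeping counters in exponents goes back to Minsky (1967). Checking a counter through two opposite quantities and a minimum follows undecidability proofs for weighted automata (Almagor, Boker and Kupferman 2011).

## 8 Summary and conclusions

We have classified the optimal use of the norm comparisons behind FP2, for all bounds on the numbers of compared arguments. Whether they guarantee finitely many atoms on each path is decidable exactly when each comparison involves at most one head argument. With two, the question is $\Pi^0_2$-complete, and the certified simple programs define all decidable sets. Every extension of FP2 with decidable membership and inference must therefore omit some of these programs, together with all their equivalents. Likewise, the ban on predicate odd-cycles cannot be relaxed to a promise of at most one simple ground odd-cycle.

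The main construction uses strict comparisons, and its rules for $\min$ repeat a variable in the head. We have not determined the complexity of $(1,2)$-boundedness when strict comparisons are ignored, nor whether Corollary 5.8 holds for programs without repeated head variables.
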